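# Optimal Deterministic Quantized Algorithms for High-Dimensional Optimization in Large Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each of $n$ sensors holds a convex, Lipschitz cost on a compact convex subset of $\mathbb R^d$, and that the network must minimize the average cost to normalized accuracy $\epsilon$. The quantized incremental algorithm of Rabbat and Nowak does this deterministically with $O(nd\,\epsilon^{-2}\log(nd/\epsilon))$ bit-hops. This paper asks: *What is the least energy with which any deterministic algorithm can give the same guarantee?* We describe a quantized algorithm which makes $O(1/\epsilon)$ cycles through a spanning tree. With high probability over the standard random deployment in the unit square, it uses $O(nd/\epsilon)$ bit-hops on every problem, with no logarithmic factors. Our main result is a matching lower bound. If the parameter set is a ball, $\epsilon$ is below an absolute constant, $n\ge\epsilon^{-2}$, and $d\ge\epsilon^{-20}$, then every deterministic point-to-point algorithm needs $\Omega(nd/\epsilon)$ bit-hops in the worst case. This holds on every network, for arbitrary local computations and message encodings.

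**Index Terms**

Distributed optimization, quantization, communication complexity, sensor networks, energy-accuracy tradeoff.

## I. Introduction

Many estimation tasks in a sensor network amount to minimizing a cost of the form

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\Theta\subset\mathbb R^d, \tag{1}$$

where only sensor $i$ knows $f_i$. Communication dominates the energy budget, so algorithms are compared by the number of *bit-hops* they need to reach accuracy $\epsilon$. For convex, Lipschitz costs, consider three deterministic approaches.

1) Pass a quantized estimate around a cycle, and let each sensor take a subgradient step. The main theorem of Rabbat and Nowak [1] gives $O(1/\epsilon^2)$ cycles with $O(d\log(nd/\epsilon))$ bits per hop.
2) Let each sensor solve a local optimization problem whenever it is visited. Primal-dual methods of this kind need $O(1/\epsilon)$ rounds [3], [4], but their messages are real vectors.
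3) Use a primal-dual method, quantize the running sums of its iterates, and transmit only their second differences. We show that this takes $O(1/\epsilon)$ cycles and, in the deployment model of [1], $O(d)$ bits per hop on average.

One might hope for a much better fourth approach. A sensor knows its whole cost function and could send a sketch, a hash, or any other summary of it. The network could also poll all sensors cheaply and then concentrate on a few. Lower bounds which count oracle calls or rounds [5], [6] do not exclude such schemes.

We prove that, for large networks and high-dimensional parameters, no deterministic point-to-point scheme improves on the third approach by more than a constant factor. Precisely, $\Omega(nd/\epsilon)$ bit-hops are necessary when $\Theta$ is a ball, $\epsilon$ is small, $n\ge\epsilon^{-2}$, and $d\ge\epsilon^{-20}$. To our knowledge, this is the first lower bound for unrestricted messages which is linear in each of $n$, $d$, and $1/\epsilon$.

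Section II fixes the model, and Section III reviews earlier results. Section IV presents the algorithm. Section V gives the lower bound and the resulting tradeoff. An example and some practical issues follow in Sections VI and VII, and Section VIII concludes. The main proofs are in the appendix.

## II. Problem Statement and Assumptions

We work under the assumptions of [1], with $n\ge2$ and $\|\cdot\|$ the Euclidean norm:

(A1) each $f_i$ is a finite convex function whose subgradients at points of $\Theta$ have norm at most $C_0$;

(A2) $\Theta$ is nonempty, convex, and compact, with diameter $B$.

These imply that $f$ attains its minimum $f^*$ at some $\theta^*\in\Theta$. An algorithm has *accuracy* $\epsilon$ if, for all costs satisfying (A1), it outputs $\hat\theta\in\Theta$ with

$$f(\hat\theta)\le f^*+\epsilon\,C_0B .$$

The network, $\Theta$, $C_0$, and $\epsilon$ are known to all sensors.

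A *deterministic point-to-point algorithm* proceeds in steps. In each step one sensor sends one bit to one neighbor, at a cost of one bit-hop. The *record* of a sensor is the list of bits it has sent or received, each marked as sent or received. The rules are as follows.

- A transmitted bit is an arbitrary function of the sender's cost and record.
- The next pair to communicate, and the decision to stop, are arbitrary functions of all bits sent so far.
- The output is an arbitrary function of all bits sent and of the cost of one designated sensor.

Both fixed and adaptive routes are allowed. Sensors learn nothing from timing or silence, so any address they need must be deducible from their records. The *energy* of an algorithm is its worst-case number of steps. As in [1], local computation is free.

## III. Earlier Results on Distributed Optimization

The algorithm of [1] takes projected subgradient steps of size $\alpha/n$ and rounds each iterate to a lattice of spacing $\Delta$. Let $\theta_t$ be its iterate after $t$ cycles, and let $\Theta^*$ be the set of minimizers.

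**Theorem 1 (Rabbat and Nowak, '05):** For $\epsilon'>0$ and $K=\lfloor \mathrm{dist}(\theta_0,\Theta^*)^2/(\alpha\epsilon')\rfloor$,

$$\min_{0\le t\le K}f(\theta_t)\le f^*+\frac{(\alpha C_0+n\sqrt d\Delta)^2+2n\sqrt d\Delta B+\alpha\epsilon'}{2\alpha}.$$

This is Theorem 3 of [1], which builds on [2]. For $B=C_0=1$, one takes $\alpha$ and $\epsilon'$ proportional to $\epsilon$, and $\Delta=\alpha^2/(n\sqrt d)$. The energy is then $O(nd\,\epsilon^{-2}\log(nd/\epsilon))$.

Later work reduced the number of rounds to $O(1/\epsilon)$ with real-valued messages [3], [4]. Other work reduced the message length to $O(d)$ bits, or nearly so, for subgradient methods with $O(1/\epsilon^2)$ rounds [11], [12]. The lower bound closest to ours is the following.

**Theorem 2 (Woodworth and Srebro, '16):** For small $\epsilon$, a deterministic method which accesses the $f_i$ only through values, subgradients, and proximal points needs $\Omega(n/\epsilon)$ queries on some problem of sufficiently high dimension.

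The proof is in [6]. Arjevani and Shamir [5] show that $\Omega(1/\epsilon)$ rounds are needed under a structural restriction on the iterates, and they ask for multi-round bounds without such a restriction.

For unrestricted messages, Tsitsiklis and Luo [7] proved a two-party lower bound of $d$ times a logarithmic factor. Alistarh and Korhonen [8] obtained $nd$ times a logarithmic factor for $n$ parties. Bounds quadratic in $d$ are known for exact linear systems and related problems, where deterministic and randomized algorithms also differ [9], [10]. These results do not give polynomial growth in $1/\epsilon$ for problem (1).

## IV. A Quantized Primal-Dual Algorithm

Translate and rescale so that $0\in\Theta$ and $B=C_0=1$. Fix a spanning tree rooted at the designated sensor, and let $n_e$ be the number of sensors below link $e$. A *cycle* is a depth-first traversal, which crosses every link once in each direction.

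Given the number of cycles $K$, let $Q$ round to a nearest point of $\Delta\mathbb Z^d$, where

$$\Delta=\frac1{2\sqrt{dK}},\qquad\text{so that}\qquad \|Q[x]-x\|\le q:=\frac1{4\sqrt K}.$$

This spacing does not depend on $n$. Let $\mathcal P_\Theta$ denote projection onto $\Theta$, and define $\varphi_i(y)=\max_{\theta\in\Theta}\{\langle y,\theta\rangle-f_i(\theta)\}$. All variables with time index $t\le0$ are zero.

In cycle $t=1,\dots,K$, the root first computes

$$z_t=\mathcal P_\Theta[w_{t-1}-g_{t-1}],\qquad X_t=Q\Big[\sum_{s\le t}z_s\Big]. \tag{2}$$

Each sensor $i$, on learning $X_t$, computes

$$y_{i,t}=\arg\max_{\|y\|\le1}\big\{\langle y,X_t\rangle-t\varphi_i(y)-3\|y\|^2\big\},\qquad Y_{i,t}=Q\Big[\sum_{s\le t}y_{i,s}\Big]. \tag{3}$$

The root ends the cycle by setting

$$g_t=\frac1n\sum_i(Y_{i,t}-Y_{i,t-1}),\qquad w_t=\mathcal P_\Theta[w_{t-1}-g_t]. \tag{4}$$

The output is $\hat\theta=\frac1K\sum_t z_t$.

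The downward message on every link is $X_t-2X_{t-1}+X_{t-2}$. The upward message on link $e$ is the sum of $Y_{i,t}-2Y_{i,t-1}+Y_{i,t-2}$ over the sensors below $e$. These lattice points determine $X_t$ and $g_t$ exactly. Each integer coordinate $u$ is sent as a sign bit followed by the Elias gamma code of $|u|+1$.

**Theorem 3:** Under (A1)–(A2), on any spanning tree, the algorithm (2)–(4) satisfies

$$f(\hat\theta)\le f^*+\frac{7C_0B}{K}$$

and uses at most $dK\big(90n+4\sum_e\log_2 n_e\big)$ bit-hops.

The proof is in Appendix A.

The ingredients of the algorithm are known. The root performs optimistic gradient descent [13], paired with a dual player as in [14]. Quantizing running sums is a form of error feedback [15], and Elias codes were used for gradients in [16]. Our analysis shows that the inequality which proves convergence also bounds the total movement of the iterates. This keeps the second differences short on average.

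## V. An Energy-Accuracy Tradeoff

Our main result shows that the factors $n$, $d$, and $1/\epsilon$ must all be paid together.

**Theorem 4:** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\Theta$ be a Euclidean ball, and suppose that

$$0<\epsilon\le\epsilon_0,\qquad n\ge\epsilon^{-2},\qquad d\ge\epsilon^{-20}.$$

Then, on any network, every deterministic point-to-point algorithm with accuracy $\epsilon$ has energy at least $c_0nd/\epsilon$.

The proof is in Appendices B and C. Like the proof of Theorem 2, it uses an adversary which extends chains of constraints through sensors that have communicated little. The difficulty is that a message may depend on the sender's entire cost.

Each sensor therefore holds many linear constraints, and a transportation inequality lets the adversary replace one of them without contradicting earlier messages. The last constraint of each chain is violated by a hidden vector. Before the algorithm can pin that constraint down, the adversary moves the violation to another sensor. It does so almost exactly, using a theorem of Frankl and Rödl [17] which was applied to exact communication problems in [18]. An algorithm which stops early cannot tell whether the violations are present.

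We now specialize to the deployment model of [1].

**Corollary 1:** Place $n$ sensors independently and uniformly in $[0,1]^2$, and link those within distance $r$, where $6\sqrt{\ln n/n}\le r\le1$. With probability at least $1-1/n$, the network has a spanning tree on which (2)–(4) attains any accuracy $\epsilon>0$ with energy at most $94\,nd\lceil7/\epsilon\rceil$. Under the hypotheses of Theorem 4, the optimal deterministic energy on this network is therefore of exact order $nd/\epsilon$.

*Proof:* Divide the square into $J=\lceil\sqrt5/r\rceil^2\le 4n/(9\ln n)$ equal square cells. The probability that some cell is empty is at most $Je^{-n/J}\le1/n$. Sensors in the same cell, or in cells sharing a side, are neighbors.

Choose a leader in every cell, with the root among the leaders. Connect the leaders by a tree, and attach every other sensor to its leader. Fewer than $J$ links have $n_e>1$, so $\sum_e\log_2n_e\le J\log_2n\le n$. Now apply Theorems 3 and 4. ■

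The upper bound improves on that of Theorem 1 by a factor of order $\epsilon^{-1}\log(nd/\epsilon)$. For fixed $d$ and $\epsilon$, the energy per sensor is bounded on average, whereas the bound in [1] grows like $\log n$.

## VI. Example: Robust Estimation

The geometric median of measurements $x_1,\dots,x_n$ corresponds to $f_i(\theta)=\|\theta-x_i\|$, for which $C_0=1$. Suppose that we want accuracy $\epsilon=0.01$ and know only that $\mathrm{dist}(\theta_0,\Theta^*)\le B$. Even without quantization, the best parameters in Theorem 1 call for $10{,}000$ cycles of $n$ hops. Theorem 3 calls for $700$ cycles of $2(n-1)$ hops, with quantization included. These figures compare guarantees. Theorem 4 concerns the worst case, and a particular family of costs may be easier.

## VII. Discussion of Other Practical Issues

### A. Local Computation and Message Length

Step (3) is a local convex problem, which is more work than one subgradient evaluation. Each sensor also stores a constant number of vectors. Messages have variable length, and Theorem 3 bounds their total. On a path, the term $\sum_e\log_2n_e$ has order $n\log n$, so removing the factor $\log n$ requires a suitable tree.

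### B. Scope of the Lower Bound

If a transmission is heard for free by up to $h$ neighbors, simulating it with $h$ bit-hops gives the lower bound $c_0nd/(h\epsilon)$.

Determinism is essential, since a randomized incremental method [2] reaches expected accuracy $\epsilon$ after sampling $O(1/\epsilon^2)$ sensors, however large $n$ is. Some condition on the dimension is also needed, since cutting-plane methods use $O(d\log(1/\epsilon))$ cycles [7]. We have not optimized the exponent $20$, and we do not determine the optimal energy outside the range of Theorem 4.

## VIII. Conclusion

In the random planar model of [1], deterministic in-network optimization can be carried out with $O(nd/\epsilon)$ bit-hops. Over a ball, for small $\epsilon$, $n\ge\epsilon^{-2}$, and $d\ge\epsilon^{-20}$, every deterministic point-to-point algorithm needs this much energy up to a constant factor. A natural remaining question is whether the lower bound persists down to dimensions of order $1/\epsilon$.

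## Appendix

### A. Analysis of the Algorithm

Define

$$U=\sum_{t=1}^K\|z_t-z_{t-1}\|^2,\qquad W=\frac1n\sum_{i=1}^n\sum_{t=1}^K\|y_{i,t}-y_{i,t-1}\|^2 .$$

**Lemma 1:** $K\big(f(\hat\theta)-f^*\big)+W/2+U/16\le7$.

*Proof:* Let $\Phi_{i,t}$ be the function maximized in (3). Strong concavity of $\Phi_{i,t-1}$ and the inequality $-\varphi_i(y)\le f_i(\theta^*)-\langle y,\theta^*\rangle$ give

$$\Phi_{i,t}(y_{i,t})\le\Phi_{i,t-1}(y_{i,t-1})-3\|y_{i,t}-y_{i,t-1}\|^2+\langle y_{i,t},X_t-X_{t-1}-\theta^*\rangle+f_i(\theta^*).$$

Evaluating $\Phi_{i,K}$ at a subgradient of $f_i$ at $\hat\theta$ shows that $\Phi_{i,K}(y_{i,K})\ge Kf_i(\hat\theta)-q-3$. Put $\bar y_t=\frac1n\sum_iy_{i,t}$. Summing over $t$ and averaging over $i$ yields

$$K\big(f(\hat\theta)-f^*\big)+3W\le3+q+\sum_t\langle\bar y_t,X_t-X_{t-1}-\theta^*\rangle. \tag{5}$$

Write $X_t=\sum_{s\le t}z_s+a_t$ and $\frac1n\sum_iY_{i,t}=\sum_{s\le t}\bar y_s+p_t$, where $\|a_t\|,\|p_t\|\le q$. The sum in (5) equals

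$$\sum_t\langle g_t,z_t-\theta^*\rangle+\sum_t\langle\bar y_t,a_t-a_{t-1}\rangle-\sum_t\langle p_t-p_{t-1},z_t-\theta^*\rangle. \tag{6}$$

By summation by parts and the Cauchy–Schwarz inequality, the last two terms contribute at most

$$2q+q\sqrt{KW}+q\sqrt{KU}=2q+\tfrac14\sqrt W+\tfrac14\sqrt U .$$

The optimality conditions for the projections in (4) and (2) are

$$2\langle g_t,w_t-\theta^*\rangle\le\|w_{t-1}-\theta^*\|^2-\|w_t-\theta^*\|^2-\|w_t-w_{t-1}\|^2,$$

$$2\langle g_{t-1},z_t-w_t\rangle\le\|w_t-w_{t-1}\|^2-\|z_t-w_t\|^2-\|z_t-w_{t-1}\|^2 .$$

We also have

$$\langle g_t-g_{t-1},z_t-w_t\rangle\le\|g_t-g_{t-1}\|^2+\tfrac14\|z_t-w_t\|^2,$$

$$\|z_t-z_{t-1}\|^2\le2\|z_t-w_{t-1}\|^2+2\|z_{t-1}-w_{t-1}\|^2 .$$

Hence the first term of (6) is at most $\frac12+\sum_t\|g_t-g_{t-1}\|^2-U/8$. Since $\|g_t-g_{t-1}\|\le\|\bar y_t-\bar y_{t-1}\|+4q$, the sum here is at most $2W+2$. Using $q\le1/4$, we obtain

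$$K\big(f(\hat\theta)-f^*\big)+W+U/8\le\tfrac{25}4+\tfrac14\sqrt W+\tfrac14\sqrt U .$$

The lemma follows from $\frac14\sqrt W\le\frac W2+\frac1{32}$ and $\frac14\sqrt U\le\frac U{16}+\frac14$. ■

*Proof of Theorem 3:* Lemma 1 gives the error bound, as well as $W\le14$ and $U\le112$.

An integer $u$ takes at most $2+2\log_2(1+|u|)$ bits. By concavity, a lattice point $x$ therefore takes at most $2d\log_2(2+\|x\|/q)$ bits.

The downward message in cycle $t$ has norm at most $\|z_t-z_{t-1}\|+4q$. The average of this bound over $t$ is at most $(4\sqrt U+4)q\le47q$. By concavity again, each link carries at most $12dK$ bits downward.

For the upward messages, put $\kappa_i=4+\frac1{Kq}\sum_t\|y_{i,t}-y_{i,t-1}\|$, so that $\sum_i\kappa_i\le(4+4\sqrt W)n\le19n$. Let $\kappa(e)$ be the sum of $\kappa_i$ over the sensors below $e$. The number of bits sent upward on $e$ is at most

$$2dK\log_2\big(2+\kappa(e)\big)\le2dK\Big(1+2\log_2n_e+\frac{\kappa(e)}{n_e^2}\Big).$$

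The values $n_e$ along a path to the root are distinct positive integers. Thus $\sum_e\kappa(e)/n_e^2\le2\sum_i\kappa_i\le38n$. Adding the contributions of all links proves the theorem. ■

### B. Two Lemmas for the Lower Bound

We use the two-family theorem of Frankl and Rödl [17, Theorem 1.4] in the following form. There is an absolute constant $\sigma>0$ such that, if $M/8\le\ell\le3M/8$ is an integer and two families $\mathcal F,\mathcal F'$ of subsets of an $M$-element set have no cross-intersection of size $\ell$, then $|\mathcal F||\mathcal F'|\le(4-\sigma)^M$.

Call $v\in\{\pm1\}^M$ *rich* for $F\subset\{\pm1\}^M$ if, for every real $\tau$ with $|\tau|\le M/4$, some $z\in F$ satisfies $|\langle z,v\rangle-\tau|\le4$.

**Lemma 2:** There is an absolute constant $\delta\in(0,1/2]$ such that the following holds for all large $M$. If $F$ has density at least $2^{-\delta M}$, then all but a fraction $2^{-\delta M}$ of the vectors $v$ are rich for $F$.

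*Proof:* Suppose not. For each $v$ which is not rich, there is an integer $\tau$ with $|\tau|\le M/4+1$ and $|\langle z,v\rangle-\tau|>2$ for all $z\in F$. Pass to subfamilies in which $\tau$ is fixed, every $z$ has $w$ positive entries, and every $v$ has $w'$ positive entries. Both can be chosen with density at least $2^{-\delta M}/(M+3)^2$.

For small $\delta$ and large $M$, Hoeffding's inequality forces $w$ and $w'$ to lie within $M/100$ of $M/2$. If $z$ and $v$ share $\ell$ positive entries, then $\langle z,v\rangle=M-2w-2w'+4\ell$. So the integer nearest to $(\tau-M+2w+2w')/4$ never occurs as $\ell$. This integer lies in $[M/8,3M/8]$, which contradicts the Frankl–Rödl theorem when $\delta$ is small enough. ■

Next let $\mathcal C=[-2,2]^{m\times d}$, with the uniform probability measure and the Frobenius distance. Write $H^{l\leftarrow\zeta}$ for the matrix $H$ with row $l$ replaced by $\zeta$. For a nonempty closed set $\mathcal A\subset\mathcal C$, define

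$$\psi_l(H,\mathcal A)=\mathbb E_\zeta\,\mathrm{dist}(H^{l\leftarrow\zeta},\mathcal A),\qquad\zeta\text{ uniform on }[-2,2]^d .$$

**Lemma 3:** For $\xi>0$, the set of $H\in\mathcal A$ with $\frac1m\sum_l\psi_l(H,\mathcal A)>\xi$ has measure at most $\exp(-\xi^2\sqrt m/36)$.

*Proof:* Let $\Gamma$ be the standard Gaussian measure, $I$ the Fisher information relative to $\Gamma$, and $W_2$ the quadratic Wasserstein distance. We use two standard facts [19].

- The inequalities of Talagrand and Gross give $W_2(\nu,\Gamma)^2\le I(\nu)$.
- If $\mu$ has relative entropy $E$ and $\mu_t$ is its Ornstein–Uhlenbeck flow, then $\int_0^tI(\mu_u)\,du\le E$ and $W_2(\mu,\mu_t)\le\int_0^t\sqrt{I(\mu_u)}\,du\le\sqrt{tE}$.

The uniform measure on $\mathcal C$ is the image of $\Gamma$ under a coordinatewise $2$-Lipschitz map. Suppose that the set in the lemma has measure $e^{-E}>0$, and let $\mu$ be $\Gamma$ conditioned on its preimage. Then $\mu$ has relative entropy $E$, so some $t\in(0,m^{-1/2}]$ has $I(\mu_t)\le E\sqrt m$.

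Let $\nu^{(l)}$ be the law obtained from $\nu$ by replacing row $l$ with an independent Gaussian row. Apply the first fact to the conditional law of row $l$ given the other rows. Averaging and summing over $l$ gives

$$\sum_lW_2(\mu_t,\mu_t^{(l)})^2\le I(\mu_t)\le E\sqrt m .$$

Using the same new row for both measures shows that $W_2(\mu^{(l)},\mu_t^{(l)})\le W_2(\mu,\mu_t)$. By the triangle inequality,

$$\frac1m\sum_lW_2(\mu,\mu^{(l)})\le2\sqrt{tE}+\sqrt E\,m^{-1/4}\le3\sqrt E\,m^{-1/4}.$$

The image of $\mu$ lies in $\mathcal A$. Hence $\xi\le6\sqrt E\,m^{-1/4}$, which is the claim. ■

### C. Proof of Theorem 4

Let $k=\lfloor c_1/\epsilon\rfloor$, where the absolute constant $c_1\le1/2$ is chosen at the end. By decreasing $\epsilon_0$, we may assume that $k$ exceeds any given absolute constant. All implied constants below are absolute and independent of $c_1$.

Put $R=\lceil9/\delta\rceil$. Ignoring fewer than $2R$ coordinates and relabeling the dimension, we write $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^d$ with $d=2RN\ge k^{20}$. By scaling, we may take $\Theta$ to be the unit ball and $C_0$ to be any convenient constant. Let sensor $n$ be the designated sensor. Set

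$$m=k^{16},\quad L=k^3,\quad P=\lfloor n/20\rfloor,\quad b=\lfloor\delta N/6\rfloor,$$

$$V=N/20,\quad\eta=\sqrt d/k^3,\quad\rho=d^{3/4}.$$

Group the steps of the algorithm into *rounds* of $\lfloor nb/10\rfloor$ steps. We assume that an algorithm with accuracy $\epsilon$ always stops within $k$ rounds, and derive a contradiction. This suffices, because $k\lfloor nb/10\rfloor$ is of order $c_1nd/\epsilon$.

#### 1) The costs

Since $m\le d$, there is an absolute constant $C_1$ such that a uniform matrix in $\mathcal C$ has operator norm at most $C_1\sqrt d$ with probability at least $1/2$ [20, Theorem 4.4.5]. Let $\mathcal G$ be a finite $\eta$-net, in Frobenius distance, inside the set of $m\times d$ matrices of operator norm at most $(C_1+4)\sqrt d$. Sensor $i$ holds a matrix $G_i\in\mathcal G$ and the cost

$$f_i(\theta)=\frac1{\sqrt d}\Big\|G_i\theta'+\mathbf 1_{\{i\le P\}}\frac{V\theta_0}{\sqrt d}\,e_1\Big\|-\gamma\theta_0,\qquad\gamma=\frac{PV}{2nd\sqrt k}. \tag{7}$$

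Here $e_1$ is the first basis vector of $\mathbb R^m$. These costs satisfy (A1) with $C_0=C_1+6$.

Let $\mathcal K_i\subset\mathcal G$ be the set of matrices consistent with the current record of sensor $i$. Every input in $\prod_i\mathcal K_i$ produces all the bits sent so far.

#### 2) The adversary

The adversary draws the following objects independently in advance:

- for each sensor $i$, a matrix $H_i^0$, uniform on $\mathcal C$ conditioned on having operator norm at most $C_1\sqrt d$;
- uniform vectors $v_1,\dots,v_k\in\{\pm1\}^d$, with partial sums $x_j=v_1+\dots+v_j$ and $x_0=0$;
- for each sensor $i$ and round $j$, a uniform vector $\omega_{i,j}\in[-1,1]^d$;
- for each $c\le P$ and $a\le L$, a uniform vector $s_{c,a}\in\{\pm1\}^d$ and a list of $N$ independent uniform sensors.

It maintains a *nominal matrix* $H_i\in\mathcal C$ for each sensor, initially $H_i^0$. A row which has been overwritten is called *used*. The adversary preserves the invariant

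$$\mathrm{dist}(H_i,\mathcal K_i)\le r_i:=(1+\text{number of used rows of }H_i)\,\eta. \tag{8}$$

Sensor $i$ always sends the bit prescribed by the point $G_i\in\mathcal K_i$ nearest to $H_i$, with ties broken in a fixed order. This point stays in $\mathcal K_i$, so communication preserves (8).

The used rows form $P$ *chains*. The $a$th row of chain $c$, if placed at sensor $i$ in round $j$, has *default value* $\omega_{i,j}+s_{c,a}$. Only its sign part $s_{c,a}$ is ever altered. Initially, row $1$ of $H_c$ is overwritten by $\omega_{c,1}+s_{c,1}$ for each $c\le P$. Then (8) holds by the choice of $\mathcal G$.

Divide the $d$ coordinates into two halves, each consisting of $R$ blocks of length $N$. The *head* of the $a$th row is its sign part on the first half if $a$ is odd, and on the second half if $a$ is even. Its *tail* is its sign part on the other half. Thus the head of a row and the tail of the next occupy the same coordinates.

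The last row of a chain is *open*, and its sensor is the chain's *holder*. The *$j$-residual* of a used row is its inner product with $x_j$, plus $V$ if it is the first row of its chain.

As soon as a holder has taken part in $b$ steps since its open row was placed, the adversary attempts to extend the chain. Simultaneous attempts are handled in a fixed order. Suppose that the open row is the $a$th row of chain $c$ and that the current round is $j$.

*Step 1: Choose a receiver.* A sensor other than $n$ is *eligible* if it meets all of the following conditions:

- it was not a holder when the round began;
- it has not been chosen as a receiver in this round;
- it has taken part in fewer than $b$ steps in this round, and in at most $kb$ steps altogether.

The receiver $i'$ is the first eligible sensor on list $(c,a)$. Put

$$\mathcal A=\{H\in\mathcal C:\mathrm{dist}(H,\mathcal K_{i'})\le r_{i'}\}, \tag{9}$$

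and let $l$ be the first unused row minimizing $\psi_l(H_{i'},\mathcal A)$. A value $\zeta$ for the new row *fits* if $\mathrm{dist}(H_{i'}^{l\leftarrow\zeta},\mathcal A)\le\eta$. A tail is *safe* if the row formed from it, $\omega_{i',j}$, and a uniformly random head fits with probability at least $1-e^{-k}$.

*Step 2: Exchange signs.* For each of the $R$ blocks $\beta$ in the head of the open row, let $D_\beta$ be the set of coordinates of that block on which $s_{c,a}$ and $s_{c,a+1}$ differ. Let $z^0_\beta$ be the restriction of $s_{c,a}$ to $D_\beta$.

To *apply* $z\in\{\pm1\}^{D_\beta}$ means to give the open row the signs $z$ on $D_\beta$, and the new row the signs $-z$. This leaves the sum of the two rows unchanged. Let $F_\beta$ be the set of $z$ whose application

(i) preserves (8) for the holder,

(ii) leaves the new row with a safe tail, and

(iii) does not change the inner product of the open row with $x_{j-1}$.

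Select the first pair $(\beta,z)$ with $z\in F_\beta$ which makes the $j$-residual of the open row at most $4$ in absolute value.

*Step 3: Install the new row.* Its head is that of $s_{c,a+1}$. If the row fits after $z$ is applied, commit the change to the open row and write the new row into position $l$ of $H_{i'}$. The old row is now *settled*, and both sensors satisfy (8).

If any step cannot be carried out, the attempt *fails*, no matrix changes, and the chain is abandoned. A chain is also abandoned when it reaches $L$ rows. An abandoned chain has no holder.

When the algorithm stops, let $G^-=(G_i)_i$ be the current input. Each remaining chain then makes one *closing* attempt, counted in the last round. This consists of Step 2 without a receiver and without condition (ii). If it succeeds, it settles the open row and adds no new row. Let $G^+$ be the resulting input of nearest points.

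Both $G^-$ and $G^+$ lie in $\prod_i\mathcal K_i$, and they agree at sensor $n$. Therefore **they produce the same output $\hat\theta$**.

We record some counts. Each step involves two sensors. Hence at most $n/5$ sensors take part in $b$ or more steps of a round, and at most $n/5$ exceed $kb$ steps altogether. Apart from the latest receiver of each chain, every receiver chosen in a round has taken part in $b$ steps of that round. So at most $2n/5+2P+1\le2n/3$ sensors are ineligible at any time.

There are at most $kn/5$ extension attempts in all. Each sensor acquires at most one used row per round, so it has at most $k$ used rows and $r_i\le2\sqrt d/k^2$.

#### 3) Attempts rarely fail

Call a chain *regular* if all of the following hold:

- each of its default rows has inner product at most $\rho$ in absolute value with every $x_j$;
- each of its vectors $z_\beta^0$ has inner product at most $\rho$ in absolute value with every $v_j$, restricted to $D_\beta$;
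- each of its rows settled in a round $j$ has inner product at most $\rho$ in absolute value with $x_{j'}-x_j$, for all $j'>j$.

In a regular chain, a row settled in round $j$ has $j'$-residual at most $\rho+4$ in absolute value for all $j'\ge j$.

**Lemma 4:** For each chain, the probability that it is not regular, or that one of its attempts fails, is at most $k^{-5}$.

*Proof:* When a default row is first needed, it is uniform on $[-2,2]^d$ and independent of the past and of all the $v_j$. The vectors $z_\beta^0$ and sets $D_\beta$ are independent of the $v_j$. A row settled in round $j$ is determined without using $v_{j+1},\dots,v_k$. By Hoeffding's inequality, each of the $O(Lk)$ conditions for regularity therefore fails with probability at most $2\exp(-\rho^2/(8k^2d))\le e^{-k}$.

Now fix $a<L$ and consider the attempt made from the $a$th row, if there is one. We bound five events, each by $O(e^{-k})$. Events (a), (b), and (e) do not arise in a closing attempt.

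*(a) There is no eligible candidate, or the chosen row has $\psi_l(H_{i'},\mathcal A)>\eta/2$.* The first case has probability at most $(2/3)^N$.

For the second, fix a sensor $i$. Any state in which it could be chosen is specified by a record of length at most $kb$ and by stating, for each round $j$, which row (if any) was overwritten by $\omega_{i,j}$ plus which sign vector. There are at most $2\cdot4^{kb}(1+m2^d)^k$ such specifications.

A fixed specification determines the set (9). It also determines a random matrix, built from $H_i^0$ and the $\omega_{i,j}$, whose density on $\mathcal C$ is at most $2\cdot2^{kd}$. Call $i$ *fragile* if, for some specification, this matrix lies in the exceptional set of Lemma 3 with $\xi=\eta/4$. A union bound gives

$$\Pr(i\text{ is fragile})\le\exp(4kd-k^2d/576)\le e^{-d}.$$

The list is independent of fragility, so it contains a fragile sensor with probability at most $Ne^{-d}$. If the receiver is not fragile, the average of $\psi_l$ over all rows is at most $\eta/4$. At least half of its rows are unused, so the chosen row has $\psi_l\le\eta/2$.

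*(b) Event (a) does not occur, but the default tail of the new row is not safe.* The distance $\mathrm{dist}(H_{i'}^{l\leftarrow\zeta},\mathcal A)$ is a $2$-Lipschitz function of a Gaussian vector, with mean at most $\eta/2$. By Gaussian concentration, a uniform row fails to fit with probability at most $e^{-\eta^2/32}\le e^{-2k}$. Markov's inequality bounds the probability of an unsafe tail by $e^{-k}$.

Outside events (a) and (b), we have $z_\beta^0\in F_\beta$ for every $\beta$.

*(c) For some $\beta$, either $|D_\beta|<N/3$, or $F_\beta$ contains $z_\beta^0$ and has density below $2^{-\delta|D_\beta|}$.* The first case has probability at most $Re^{-N/18}$.

For the second, fix $\beta$ and suppose that $|D_\beta|\ge N/3$. Condition on $D_\beta$ and on all the random data except the entries of $s_{c,a}$ and $s_{c,a+1}$ on $D_\beta$. Then $z_\beta^0$ is uniform.

Before this attempt, $z_\beta^0$ influences the run in only two ways. It enters the fit test of the $a$th row, if $a>1$, which must have been passed for the attempt to occur. It also affects the at most $b$ bits sent by the holder since then. Those bits and the integer $\langle z^0_\beta,x_{j-1}|_{D_\beta}\rangle$ therefore determine $F_\beta$.

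So $F_\beta$ belongs to a fixed family of at most $2^{b+1}(2kN+1)$ sets. The probability that $z_\beta^0$ lies in a member with density below $2^{-\delta|D_\beta|}$ is at most

$$2^{b+1}(2kN+1)2^{-\delta N/3}\le e^{-k}.$$

*(d) Every $\beta$ has $|D_\beta|\ge N/3$ and $F_\beta$ of density at least $2^{-\delta|D_\beta|}$, but no restriction $v_j|_{D_\beta}$ is rich for $F_\beta$.* Fix $j$ and condition on all the random data except $v_j$. This fixes the state at the start of round $j$ and the sets $D_\beta$. If the attempt occurs in round $j$, then $F_1,\dots,F_R$ are determined by the following information:

- the positions of the holder and the receiver on their lists, with an extra symbol for a holder inherited from the start of the round and for an absent receiver;
- if the open row was installed in this round, its index and the pair $(\beta,z)$ applied to its tail;
- the parts of the two records produced in this round, which have lengths at most $2b$ and $b$.

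Indeed, the eligibility rules ensure that neither nominal matrix has changed in any other way during the round. The number of possible descriptions is at most

$$(N+1)^2\cdot mR2^N\cdot4\cdot4^{3b}\le2^{2N}.$$

For a fixed description, the sets $F_\beta$ are fixed, and the $R$ restrictions of $v_j$ are independent and uniform. If the size and density conditions hold, Lemma 2 shows that none is rich with probability at most $2^{-\delta RN/3}\le2^{-3N}$. Summing over descriptions and rounds gives $k2^{-N}$.

*(e) Step 2 succeeds, but the new row does not fit.* Its tail is safe, and its head has not been examined. This has probability at most $e^{-k}$.

Suppose finally that the chain is regular and none of (a)–(e) occurs. Exchanges preserve sums, so the $j$-residuals of the chain's rows add up to $V$ plus the inner products of its default rows with $x_j$. The $j$-residual $\lambda$ of the open row thus satisfies $|\lambda-V|\le L(2\rho+4)$.

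Choose $\beta$ such that $v_j|_{D_\beta}$ is rich for $F_\beta$, and put $\tau=\langle z_\beta^0,v_j|_{D_\beta}\rangle-\lambda$. Since $L\rho\le d/k^2$,

$$|\tau|\le\rho+V+L(2\rho+4)\le N/12\le|D_\beta|/4 .$$

Some $z\in F_\beta$ therefore has $|\langle z,v_j|_{D_\beta}\rangle-\tau|\le4$. By (iii), applying $z$ leaves a $j$-residual of absolute value at most $4$. The attempt succeeds. A union bound over $a<L$ completes the proof. ■

#### 4) The two inputs require different outputs

Let $f^-$ and $f^+$ be the average costs for $G^-$ and $G^+$.

*The input $G^-$.* Let $S$ be the sum of all used rows before the closing attempts. It equals the sum of their default values.

At most $P+kn/5\le kn/4$ default rows are drawn, including those of failed attempts. In order of appearance they are martingale differences of norm at most $2\sqrt d$. By Lemma 4, the expected number drawn but not installed is at most $nk^{-5}$. Hence

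$$\mathbb E\|S\|\le\sqrt{dkn}+2\sqrt d\,nk^{-5}.$$

The norm of a vector is at least $k^{-1/2}$ times the sum of any $k$ or fewer of its entries. In (7), replace $G_i$ by $H_i$ using (8), and apply this inequality to the used rows. For all $\theta\in\Theta$, we get

$$f^-(\theta)\ge\frac{PV\theta_0/\sqrt d-\|S\|}{n\sqrt{kd}}-\frac2{k^2}-\gamma\theta_0=\gamma\theta_0-E_1,$$

where $E_1=\|S\|/(n\sqrt{kd})+2/k^2$ satisfies $\mathbb E[E_1]\le n^{-1/2}+O(k^{-2})$. Since $f^-(0)=0$ and $B=2$, accuracy $\epsilon$ requires

$$\gamma\hat\theta_0\le2C_0\epsilon+E_1. \tag{10}$$

*The input $G^+$.* Let $\tilde\theta=(\sqrt d,x_k)/(3\sqrt{kd})$. Then $\mathbb E\|\tilde\theta\|^2\le2/9$, so $\tilde\theta\in\Theta$ with probability at least $3/4$.

Let $Z$ be the number of used rows whose $k$-residual exceeds $\rho+4$ in absolute value after the closing attempts. Chains which are irregular or have a failed attempt contribute at most $PLk^{-5}$ to $\mathbb E[Z]$. Any other chain contributes at most its last row, and does so only if it reached $L$ rows. There are at most $kn/(5(L-1))$ such chains. Thus $\mathbb E[Z]=O(n/k^2)$.

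Suppose that $\tilde\theta\in\Theta$, and evaluate (7) there. Replacing $G_i$ by $H_i$ costs at most $2/k^2$, and each row counted by $Z$ contributes at most $3$. Treating the unused rows and the remaining used rows separately gives

$$f^+(\tilde\theta)\le-\frac{\gamma}{3\sqrt k}+E_2,\qquad E_2=\frac2{k^2}+\frac{3Z}n+\frac1n\sum_i\frac{\|H_i^0x_k\|}{3d\sqrt k}+\frac{\rho+4}{3d}.$$

We have $\mathbb E\|H_i^0x_k\|^2\le4kmd$ and $\sqrt{m/d}\le k^{-2}$, so $\mathbb E[E_2]=O(k^{-2})$. Since $f^+(\hat\theta)\ge-\gamma\hat\theta_0$, accuracy $\epsilon$ requires

$$\gamma\hat\theta_0\ge\frac\gamma{3\sqrt k}-E_2-2C_0\epsilon. \tag{11}$$

By Markov's inequality, some outcome has both $\tilde\theta\in\Theta$ and $E_1+E_2\le4\,\mathbb E[E_1+E_2]$. Recall that $n^{-1/2}\le\epsilon\le c_1/k$, $P\ge n/40$, and $V=d/(40R)$. For that outcome, (10) and (11) give

$$\frac1{9600Rk}\le\frac\gamma{3\sqrt k}\le\frac{(4C_0+4)c_1}{k}+O(k^{-2}).$$

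This is false when $c_1$ is a sufficiently small absolute constant and $k$ is large. The contradiction proves Theorem 4. ■
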